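# On Sinkhorn's Algorithm and the Average of All Consistent Choice Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregate choice data record how often each choice set was offered and how often each item was chosen. Many datasets agree with such a record, and under Luce's model they are all equally likely. Their average is the best reconstruction of the missing choices, but its entries are ratios of permanents, so in practice the output of Sinkhorn's algorithm is used instead. We ask how far apart the two matrices can be. With $m$ items, we prove that corresponding columns are within $\ell^1$ distance $2\kappa(m-1)$, where
$$\kappa=\max_{b>0}\,b\left(1-\frac{I_1(2b)}{I_0(2b)}\right)=0.3044\ldots$$
and $I_0,I_1$ are modified Bessel functions. The bound holds for every non-negative matrix and every sample size, even when no finite scaling exists, and it is best possible for every $m$. It follows from a sharp inequality on conditioning distributions with stable generating polynomials. We also bound the relative error of every entry in terms of connectivity. For well-connected, balanced data, a polylogarithmic number of choices per item makes this error small.

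## 1. Introduction

In the choice model of Luce (1959), each of $m$ items has a positive score, and an item is chosen from a set with probability proportional to its score. Suppose that choice set $i\in[n]$ is offered $p_i$ times and that item $j$ is chosen $q_j$ times overall. Let $A_{ij}$ indicate whether set $i$ contains item $j$. The likelihood depends on the data only through $(A,p,q)$.

Matrix balancing rescales the rows and columns of a non-negative matrix $A$ to obtain a matrix $\hat A$ with marginals $p,q$. Qu, Galichon, Gao and Ugander (2023) showed that maximum likelihood estimation of Luce's model is a problem of this kind, and that several classical estimation algorithms are instances of Sinkhorn's algorithm. The entry $\hat A_{ij}$ is the fitted number of times that $j$ is chosen from set $i$.

They also point out that their correspondence is many-to-one. Choices can be exchanged along cycles of items and sets without changing $(A,p,q)$. A second matrix is therefore attached to the same triple: the *average* $M$ of the tables of counts of all datasets consistent with it. For an analyst who sees only aggregates, $M$ is the conditional expectation of the hidden table, whatever the scores are. This suggests a question.

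> How far is the matrix computed by Sinkhorn's algorithm from the average of the datasets that it cannot tell apart?

Maximum entropy arguments show that the two matrices agree to leading order as the sample size $N$ grows. They leave an error of order at least $\sqrt N$. Finer expansions assume that the problem stays away from degeneracy, which excludes the rare upsets and weak links found in comparison data.

Section 4 gives an answer with no such assumption. No entry of $\hat A$ is off by more than $\kappa(m-1)$ choices, and the same holds for the sum of any entries in one column (Theorem 1). Neither $N$, nor $n$, nor the entries of $A$ appear in the bound. The column bound is sharp, and pairwise comparison data nearly attain the entry bound (Proposition 1). One consequence is a universal finite-sample bound on the bias of the fitted counts. The underlying result is an inequality for all distributions with homogeneous stable generating polynomials (Theorem 2).

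Section 5 treats relative error, which is what matters when each choice set is offered only a few times. Here connectivity is necessary. We give a bound in terms of effective resistances with a nearly optimal constant (Theorem 3). We then give a bound with no explicit dependence on dimension, in terms of the Markov chain that determines the asymptotic rate of Sinkhorn's algorithm (Theorem 4). All proofs are in Appendix B.

## 2. Related Work

### 2.1. Conditional Means and Scaled Matrices

**Two Items.** For $2\times2$ tables, $M$ is the mean of the noncentral hypergeometric distribution and $\hat A$ is the approximation of Cornfield (1956), refined by Levin (1984). For two columns and many rows, $M$ lists the inclusion probabilities of rejective sampling, for which Hájek (1964) found the first-order correction. Rosenman et al. (2023) bound the same error in order to justify the "logit shift" used in election modeling.

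**Many Items.** Takayama et al. (2018) identify $\hat A$ as the leading term of $M$ when $A$ is fixed and the marginals grow proportionally. Mano (2025) uses the substitution of $\hat A$ for $M$ to sample tables approximately. Barvinok (2010) and Lyu and Mukherjee (2024) show that large random tables concentrate around an entropy maximizer. Harchaoui et al. (2024) and Duan et al. (2026) prove limit theorems for the distribution studied here when the kernel and marginals converge. For pairwise comparisons, Isaev et al. (2020) count the consistent datasets asymptotically on well-connected graphs of degree at least $m^{1/3+\varepsilon}$, and Isaev et al. (2025) reach polylogarithmic degrees in the Eulerian case. Those enumeration results are more precise than ours where they apply.

The best bound we know that covers *every* triple comes from van der Waerden's bound on permanents and Pinsker's inequality. It gives total error
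$$\|M-\hat A\|_1=O\big(\sqrt{Nm\log(eN/m)}\big),$$
where $\|\cdot\|_1$ sums the absolute values of all entries. To our knowledge, Theorem 1 is the first bound for $m,n\ge3$ that is uniform in both $N$ and $A$. We have not seen its constant identified even for $2\times2$ tables.

### 2.2. Techniques

Eliminating the variables of a stable polynomial one at a time is the method of Gurvits (2008). He tracks a capacity, whereas we track the mean. The probabilistic theory of these polynomials is due to Borcea et al. (2009). Karlin et al. (2021) construct special conditioning events that nearly preserve marginals.

Our scalar inequality uses the extremal principle of Hoeffding (1956) and a moment identity of Mantel and Hankey (1975). Its extremal case, a difference of two Poisson variables, is also extremal in a different inequality of Baillon et al. (2016). Self-consistent equations for ratios of counts, used for Theorem 4, are central to the work of Liebenau and Wormald (2024) on degree sequences.

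## 3. Preliminaries on Choice Tables and Matrix Balancing

### 3.1. The Average Table

Let $A\in\mathbb R_+^{n\times m}$, and let $p,q$ be positive integer vectors with common total $N$. A *table* is a non-negative integer matrix $W$ with marginals $p,q$ that vanishes wherever $A$ does. We make one assumption throughout.

**Assumption 1 (Feasibility).** At least one table exists.

This always holds for observed data. By integrality of network flows, it is equivalent to the weak existence condition of Qu et al. (2023). Define
$$\Pr(W)\propto\prod_{i,j}\frac{A_{ij}^{W_{ij}}}{W_{ij}!},\qquad M:=\mathbb E W. \tag{1}$$
If $A$ is binary, exactly $\prod_ip_i!/\prod_{ij}W_{ij}!$ assignments of winners to the $N$ observations produce the table $W$. Thus $M$ is the plain average over consistent datasets. For general $A$, (1) is also the law of the hidden traffic given its marginals in the Poisson network model of Chang et al. (2024).

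### 3.2. The Scaled Matrix

Under Assumption 1, Sinkhorn's algorithm converges to the matrix $\hat A$ that minimizes $D_{\rm KL}(\cdot\|A)$ subject to the marginals. Its support contains that of every feasible matrix, and on this support $\hat A_{ij}=d_i^1A_{ij}d_j^0$ for positive vectors $d^0,d^1$ (Csiszár 1975, Pukelsheim 2014).

Replacing $A$ by $\hat A$ therefore leaves (1) unchanged, which gives the representation used in our proofs. Put $P_{ij}=\hat A_{ij}/p_i$. For each row $i$, make $p_i$ independent choices with probabilities $P_{i\cdot}$. Let $X$ be the resulting matrix of counts and $Y$ its vector of column sums. Then
$$\mathbb EY=q,\qquad \hat A=\mathbb EX,\qquad M=\mathbb E[X\mid Y=q]. \tag{2}$$

## 4. A Sharp Bound on the Additive Error

### 4.1. The Universal Bound

Let $\beta(b):=b\,(1-I_1(2b)/I_0(2b))$ and $\kappa:=\sup_{b>0}\beta(b)$. The supremum is $0.3044\ldots$, attained near $b=0.851$.

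**Theorem 1 (Additive Error).** *For every column $j$,*
$$\sum_{i=1}^n|M_{ij}-\hat A_{ij}|\le2\kappa(m-1). \tag{3}$$
*Consequently, with $k=\min\{m,n\}$,*
$$\max_{i,j}|M_{ij}-\hat A_{ij}|\le\kappa(k-1),\qquad \|M-\hat A\|_1\le2\kappa k(k-1).$$

With ten items, for example, the number of times that an item was chosen from any given family of choice sets has a fitted value within $2.75$ of its exact conditional mean. This is so for a thousand observations or a billion.

**Proposition 1 (Sharpness).** *Let $\varepsilon>0$.*

*(a) For every $m\ge2$, some triple makes the left side of (3) exceed $2\kappa(m-1)-\varepsilon$.*

*(b) For every $m\ge3$, some pairwise comparison dataset has an entry with $|M_{ij}-\hat A_{ij}|>\kappa(m-2)-\varepsilon$.*

*(c) For every $m\ge3$, some pairwise comparison dataset has $\|M-\hat A\|_1\ge\kappa m^2/2$.*

In (b), each of $m-2$ players meets one very strong and one very weak opponent equally often, and wins half of all its games. Its upset wins must then equal its upset losses. Sinkhorn's matrix enforces this equality only in expectation, and overestimates both counts by nearly $\kappa$. These errors accumulate in the games between the two extreme players.

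**Corollary 1 (Bias of the Fitted Counts).** *Fix $A,p$ and draw data from Luce's model with any scores $s>0$. Compute $\hat A$ from the observed totals, with zero columns for items never chosen. For every $j$,*
$$\sum_i\Big|\mathbb E_s\hat A_{ij}-p_i\frac{A_{ij}s_j}{(As)_i}\Big|\le2\kappa(m-1).$$

Indeed, $M$ is a conditional expectation of the observed table, so it is unbiased, and (3) holds for every outcome. No exceptional event is needed for datasets without a finite maximum likelihood estimate.

**Remark 1 (Optimal Transport).** Take two samples of size $N$, one of which has only $m$ distinct points. Average the couplings given by all $N!$ matchings, with weights proportional to $\exp(-\text{total cost}/\text{temperature})$, as in Harchaoui et al. (2024). The result is $M/N$, while the entropic transport plan is $\hat A/N$. Their total variation distance is at most $\kappa m(m-1)/N$ for every cost and temperature.

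### 4.2. Conditioning Stable Distributions

Call a random vector $Z\in\mathbb Z_+^d$ *stable* if $\mathbb E\prod_lz_l^{Z_l}$ is a homogeneous polynomial that does not vanish when all variables lie in the open upper half-plane. For $K\subseteq[d]$, let $Z_K$ denote the coordinates in $K$.

**Theorem 2 (Conditioning Inequality).** *If $Z$ is stable and $\Pr(Z_K=x)>0$, then*
$$\big\|\mathbb E[Z_{K^c}\mid Z_K=x]-\mathbb EZ_{K^c}\big\|_1\le\|x-\mathbb EZ_K\|_1+2\kappa|K|.$$

The first term accounts for moving the mean of $Z_K$ to $x$. Removing its fluctuations costs at most $2\kappa$ per coordinate, however large those fluctuations are. The theorem also applies to weighted spanning trees and other strongly Rayleigh distributions of fixed size.

## 5. Relative Error and Connectivity

Large counts alone do not make $M_{ij}/\hat A_{ij}$ close to one. In the examples of Appendix B.3, all the marginals tend to infinity while some of these ratios tend to $I_1(2b)/I_0(2b)$, which is arbitrarily small for small $b$. We give two connectivity conditions that rule this out.

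### 5.1. Effective Resistance

Regard $\hat A$ as the conductances of a bipartite network. The effective resistance $R_{jk}$ between two items is given by
$$\frac1{R_{jk}}=\min\Big\{\sum_{i,l}\hat A_{il}(\theta_l-v_i)^2:\ \theta\in\mathbb R^m,\ v\in\mathbb R^n,\ \theta_j-\theta_k=1\Big\}. \tag{4}$$

**Theorem 3 (Local Relative Error).** *Let $c_m=1+\kappa(m-2)$. If $j\ne k$ and $\hat A_{ij},\hat A_{ik}>0$, then*
$$\frac{M_{ik}}{\hat A_{ik}}\ge(1-c_mR_{jk})\frac{M_{ij}}{\hat A_{ij}}.$$
*For $m\ge3$, the coefficient $c_m$ cannot be replaced by any number smaller than $\kappa(m-2)$.*

The ratios in a row have weighted average one. Hence, if $c_mR_{jk}\le\eta<1$ for all pairs in the support of that row, all its ratios lie in $[1-\eta,(1-\eta)^{-1}]$. One can always use $R_{jk}\le2/\lambda_{-2}$, where $\lambda_{-2}$ is the algebraic connectivity of the network.

### 5.2. A Dimension-Free Bound

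Consider the Markov matrix on items
$$Q:=\mathcal D(1/q)\,\hat A^T\,\mathcal D(1/p)\,\hat A,$$
where $\mathcal D$ forms a diagonal matrix. When a finite scaling exists and the network is connected, the second largest eigenvalue $\lambda_\infty$ of $Q$ is the asymptotic rate of Sinkhorn's algorithm found by Qu et al. (2023).

Write $\operatorname{osc}(u)=\max_ju_j-\min_ju_j$ and $q_{\min}=\min_jq_j$. The *mixing time* $\tau$ is the least integer $t\ge1$ such that $\operatorname{osc}(Q^tu)\le\frac12\operatorname{osc}(u)$ for all $u$. The chain is reversible with non-negative spectrum, so the usual spectral estimate gives
$$\tau\le\left\lceil\frac{\log(4N/q_{\min})}{2(1-\lambda_\infty)}\right\rceil.$$

**Theorem 4 (Global Relative Error).** *There is an absolute constant $C$ such that, if $q_{\min}\ge C\tau^3$, then*
$$\Big|\log\frac{M_{ij}}{\hat A_{ij}}\Big|\le\frac{C\tau^2}{q_{\min}}\qquad\text{whenever }\hat A_{ij}>0.$$

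Suppose that $\lambda_\infty$ is bounded away from one and $q_{\min}$ is of order $N/m$. Then every entry has relative error $O(m\log^2m/N)$ once $N$ exceeds a constant times $m\log^3m$. The choice sets may have any sizes, and each may be offered only once. Thus the spectral gap that makes Sinkhorn's algorithm fast also makes its output an accurate conditional probability for each individual choice.

## 6. Conclusion

Sinkhorn's matrix differs from the average consistent dataset by at most $\kappa(m-1)$ choices per entry, and connectivity upgrades this to relative accuracy. Some gaps remain. For binary matrices, we locate the worst entrywise error only between $\kappa(m-2)$ and $\kappa(m-1)$. We determine the worst total error only within a factor of four. The constant in Theorem 4 is large, and we do not claim that its powers of $\tau$ are optimal.

## Appendix A. Standard Tools

A *Bernoulli sum* is a finite sum of independent $\{0,1\}$-valued variables. To *tilt* a law by $\theta$ is to reweight it by $e^{\theta\cdot z}$ and normalize.

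**(F1) Stability** (Wagner 2011, Lemma 2.4 and Hurwitz's theorem). Polynomials with no zeros in the product of upper half-planes, together with the zero polynomial, are closed under positive scaling of variables, differentiation, real specialization, and limits of bounded degree. Hence stable laws are closed under tilting, under conditioning on a coordinate and deleting it, and under limits of fixed degree. Each coordinate has a real-rooted generating polynomial, so it is distributed as a Bernoulli sum.

**(F2) Extremal Bernoulli sums** (Hoeffding 1956). Among Bernoulli sums $T$ with a given number of terms and a given mean, any expectation $\mathbb Eh(T)$ is maximized by one whose success probabilities take at most one value other than $0$ and $1$.

**(F3) Modes** (Darroch 1964). A Bernoulli sum $T$ has a log-concave mass function, and each mode differs from the mean by less than one. In particular, for an integer $k$, $\mathbb ET\ge k$ implies $\Pr(T=k)\ge\Pr(T=k-1)$, and $\mathbb ET\le k$ implies $\Pr(T=k)\ge\Pr(T=k+1)$.

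**(F4) Alexandrov's inequality** (see van Lint 1981). Let $H(u,v)$ be the permanent of a square matrix with two rows $u,v$ and fixed non-negative remaining rows. Then $H(u,v)^2\ge H(u,u)H(v,v)$ for $u,v\ge0$.

## Appendix B. Proofs

### B.1. The Scalar Inequality

Let $B$ have the law
$$\Pr(B=k)\propto b^{2k}/k!^2,\qquad k=0,1,\ldots. \tag{5}$$
The power series of $I_0$ and $I_1$ give $\mathbb EB=b-\beta(b)$, and shifting the index gives $\mathbb EB^2=b^2$. Thus $0<\beta(b)\le b$. Since $\frac{d}{db}\mathbb EB=\frac2b\operatorname{Var}B$,
$$\beta'=1-4\beta+2\beta^2/b. \tag{6}$$
At any critical point $\beta''=-2\beta^2/b^2<0$. There is therefore at most one, and evaluating the series gives the numerical values stated in Section 4.

**Lemma 1.** *Let $A=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ be positive with integer marginals, and let $W$ have law (1) with those marginals. Then $\mathbb EW_{11}-a\le\beta(\min\{b,c\})$.*

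*Proof.* By transposition, assume $b\le c$. Keep the marginals fixed and let $b$ vary. The quantities $a+b$, $d+b$ and $c-b\ge0$ are constant, so $b$ ranges over an interval with left endpoint $0$. Write
$$W=\begin{pmatrix}a+U&b-U\\c-U&d+U\end{pmatrix},\qquad D(b)=\mathbb EU\le b,\qquad\rho=\frac1a+\frac1b+\frac1c+\frac1d.$$
The law of $W$ depends on $b$ only through the factor $(bc/ad)^{W_{12}}$, and $\frac d{db}\log(bc/ad)=\rho$. Hence
$$D'=1-\rho\,(\mathbb EU^2-D^2).$$

Next, $\mathbb E[W_{11}W_{22}]/(ad)=\mathbb E[W_{12}W_{21}]/(bc)$. Indeed, both sides equal the total weight of tables with all four marginals reduced by one, divided by the original total weight. Expanding the identity gives
$$\rho D=\Big(\frac1{bc}-\frac1{ad}\Big)\mathbb EU^2\le\frac{\mathbb EU^2}{bc}.$$
Therefore $D'\le1+\rho D^2-bc\rho^2D$.

When $0\le D\le b$, this last expression is non-increasing in $\rho$ for $\rho\ge\rho_0:=1/b+1/c$. Also $\rho_0\le2/b$ and $bc\rho_0^2\ge4$. Thus $D'\le1-4D+2D^2/b$ wherever $D\ge0$.

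Suppose $D>\beta$ somewhere, and take a maximal interval on which this holds. On that interval, (6) gives
$$(D-\beta)'\le(D-\beta)\big(2(D+\beta)/b-4\big)\le0.$$
But $D-\beta$ tends to zero at the left endpoint, either by continuity or because $0<D-\beta\le b$. This is a contradiction. $\square$

**Lemma 2.** *Let $T=\sum_aB_a$ be a Bernoulli sum with integer mean $x$. For any $\theta_a\in[0,1]$,*
$$\Big|\sum_a\theta_a\big(\mathbb E[B_a\mid T=x]-\mathbb EB_a\big)\Big|\le\kappa.$$

*Proof.* By (F3), $\Pr(T=x)>0$. By linearity we may take $\theta_a\in\{0,1\}$. Replacing $\theta$ by $1-\theta$ changes the sign of the sum, so an upper bound suffices. With $T_1=\sum_a\theta_aB_a$ and $T_2=T-T_1$, we must show
$$\mathbb E\big[(T_1-\mathbb ET_1-\kappa)\mathbf 1\{T_1+T_2=x\}\big]\le0.$$
Apply (F2) to $T_1$ and then to $T_2$, and discard deterministic terms. This reduces the claim to the case in which both are binomial, with success probabilities in $(0,1)$.

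If either has no trials, then $T_1=\mathbb ET_1$ on the event and the claim is immediate. Otherwise, the expected successes and failures form a positive $2\times2$ matrix with integer marginals. Given the event, the realized counts have law (1) for this matrix, and Lemma 1 applies. $\square$

### B.2. Proofs of Theorems 1 and 2

**Outline of Proof.** **I.** We reduce conditioning on one coordinate to Lemma 2. **II.** That conditioning disturbs the other means in $K$. We show that tilting restores them without amplifying the disturbance. **III.** We alternate the two operations.

**I. Conditioning on one coordinate.**

**Lemma 3.** *Let $Z$ be stable. Then $\operatorname{Cov}(Z_k,Z_l)\le0$ for $k\ne l$. If $x=\mathbb EZ_k$ is an integer, then $\|\mathbb E[Z\mid Z_k=x]-\mathbb EZ\|_1\le2\kappa$.*

*Proof.* Let $F$ be the generating polynomial, of degree $N$. By (F1),
$$f(z):=\mathbb Ez^{Z_k}=\prod_a\frac{z+\rho_a}{1+\rho_a},\qquad\rho_a\ge0.$$
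For $J\subseteq[d]\setminus\{k\}$, put $Z(J)=\sum_{l\in J}Z_l$ and $g_J(z)=\mathbb E[Z(J)z^{Z_k}]$.

When all variables are in the upper half-plane, $\operatorname{Im}(\partial_lF/F)\le0$, as one sees by factoring $F$ in its $l$th variable. Sum over $l\in J$ and let all variables other than the $k$th tend to $1$. This gives $\operatorname{Im}(g_J/f)\le0$ for $\operatorname{Im}z>0$. The poles of $g_J/f$ are real, so this sign condition forces them to be simple, with positive residues. Also $\deg g_J\le\deg f$.

The same holds for the complement $J'$ of $J$ in $[d]\setminus\{k\}$, and homogeneity gives $g_J+g_{J'}=Nf-zf'$. At a root $-\rho$ of multiplicity $r$, the two residues therefore add up to $r\rho$. Consequently there are $\theta_a\in[0,1]$ and a real constant $c$ with
$$\frac{g_J(z)}{f(z)}=c+\sum_a\theta_a\frac{\rho_a}{z+\rho_a}.$$
Take independent Bernoulli variables $B_a$ with means $1/(1+\rho_a)$, and let $T$ be their sum. The last identity says that
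$$\mathbb E[Z(J)z^{Z_k}]=\mathbb E\Big[\Big(c+\sum_a\theta_a(1-B_a)\Big)z^T\Big].$$

Evaluating and differentiating at $z=1$ gives $\operatorname{Cov}(Z(J),Z_k)=-\sum_a\theta_a\operatorname{Var}B_a\le0$. Comparing coefficients of $z^x$ and using Lemma 2 gives
$$|\mathbb E[Z(J)\mid Z_k=x]-\mathbb EZ(J)|\le\kappa.$$
Apply this to the set of coordinates whose means increase, and to the set whose means decrease. $\square$

**II. Restoring the means.**

**Lemma 4.** *Let $Z$ have a stable law $\mu$ with $\mu(Z_K=x)>0$. There is a stable law $\mu_1$ that gives this event positive probability, has the same conditional law given it, and satisfies*
$$\mathbb E_1Z_K=x,\qquad\|\mathbb E_1Z_{K^c}-\mathbb EZ_{K^c}\|_1\le\|x-\mathbb EZ_K\|_1.$$

*Proof.* Tilt $\mu$ by a vector $\theta$ that vanishes outside $K$. The change in the mean is $\Delta=\int_0^1\operatorname{Cov}_{t\theta}(Z)\,\theta\,dt$. These covariance matrices have zero row sums by homogeneity, and non-positive off-diagonal entries by Lemma 3. Hence $\Delta_k=\sum_{l\ne k}w_{kl}(\theta_k-\theta_l)$ for symmetric weights $w_{kl}\ge0$. Pairs within $K$ contribute non-negatively to $\sum_{k\in K}\operatorname{sgn}(\theta_k)\Delta_k$, so
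$$\|\Delta_K\|_1\ge\sum_{k\in K}\operatorname{sgn}(\theta_k)\Delta_k\ge\sum_{k\in K,\ l\notin K}w_{kl}|\theta_k|\ge\|\Delta_{K^c}\|_1. \tag{7}$$

The function $\phi(\theta)=\log\mathbb Ee^{\theta\cdot(Z_K-x)}$ on $\mathbb R^K$ is bounded below by $\log\mu(Z_K=x)$. Let $\theta_\varepsilon$ minimize $\phi(\theta)+\varepsilon\|\theta\|_2^2$. Then $\phi(\theta_\varepsilon)\le0$ and $\varepsilon\|\theta_\varepsilon\|_2^2$ is bounded. Thus $\nabla\phi(\theta_\varepsilon)=-2\varepsilon\theta_\varepsilon\to0$ as $\varepsilon\to0$, which means that the tilted mean of $Z_K$ tends to $x$.

Under each of these tilts, the event has probability $\mu(Z_K=x)e^{-\phi(\theta_\varepsilon)}\ge\mu(Z_K=x)$, and the conditional law is unchanged. Let $\mu_1$ be a subsequential limit. It is stable by (F1), and (7) passes to the limit. $\square$

**III. Induction.** Theorem 2 is trivial if $K$ or $K^c$ is empty. Otherwise, take $\mu_1$ from Lemma 4, choose $k\in K$, and set $K'=K\setminus\{k\}$. Let $\mu_2$ be $\mu_1$ conditioned on $Z_k=x_k$, with coordinate $k$ deleted. Lemma 3 gives
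$$\|\mathbb E_2Z_{K^c}-\mathbb E_1Z_{K^c}\|_1+\|\mathbb E_2Z_{K'}-x_{K'}\|_1\le2\kappa.$$
Induction on $|K|$, applied to $\mu_2$ and $K'$, gives
$$\|\mathbb E[Z_{K^c}\mid Z_K=x]-\mathbb E_2Z_{K^c}\|_1\le\|\mathbb E_2Z_{K'}-x_{K'}\|_1+2\kappa(|K|-1).$$
Adding these two inequalities to that of Lemma 4 proves Theorem 2.

For Theorem 1, use representation (2). Let $Z$ consist of $(Y_l)_{l\ne j}$ and $(X_{ij})_{i\in[n]}$. Its generating polynomial is
$$\prod_i\Big(P_{ij}y_i+\sum_{l\ne j}P_{il}z_l\Big)^{p_i}.$$
Each linear factor has positive imaginary part when all the variables do, so $Z$ is stable. Conditioning the $m-1$ coordinates $Y_l$ to equal their means is the same as conditioning on $Y=q$. Theorem 2 now yields (3).

The differences within a column sum to zero, which gives the entry bound $\kappa(m-1)$. Summing (3) over columns gives the total bound. Both $M$ and $\hat A$ commute with transposition, so $m$ may be replaced by $n$ in these two bounds. $\square$

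### B.3. Proof of Proposition 1

Fix $b>0$ and an integer $h>2b$, and put $\gamma=h/b-1$, so that $h/(1+\gamma)=b$. Consider the law
$$\Pr(B=k)\propto\binom hk^2\gamma^{-2k}. \tag{8}$$
As $h\to\infty$, these weights converge to those in (5) and are dominated by $(2b)^{2k}/k!^2$. Hence $\beta_h:=b-\mathbb EB$ tends to $\beta(b)$, and can be made arbitrarily close to $\kappa$.

**(a)** For each $l<m$, create two rows supported on the columns $(l,m)$, with entries $(1,\gamma)$ and $(1,1/\gamma)$. Give every row total $h$, and set $q_l=h$ and $q_m=(m-1)h$.

These two rows of $\hat A$ are $(b,h-b)$ and $(h-b,b)$. In a table they are $(B_l,h-B_l)$ and $(h-B_l,B_l)$, where the $B_l$ are independent with law (8). The error in column $m$ is therefore $2(m-1)|\beta_h|$.

**(b), (c)** Write $m=r+g+1$ with $r,g\ge1$. Take a path of players $v_0,\ldots,v_g$ in which consecutive players meet $T$ times. Each of $r$ further players meets both $v_0$ and $v_g$ exactly $h$ times. Prescribe the following win totals:

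- $h$ for each further player;
- $T$ for each interior player of the path;
- $w=\lfloor T/(1+\gamma^{2/g})\rfloor$ for $v_g$;
- all remaining wins for $v_0$.

The likelihood equations are solved by giving score $1$ to the further players and score $\gamma_T^{1-2a/g}$ to $v_a$, where
$$\frac{T}{1+\gamma_T^{2/g}}+\frac{rh}{1+\gamma_T}=w.$$
As $T\to\infty$, we have $\gamma_T\to\gamma$.

In a table, suppose that further player $l$ beats $v_0$ exactly $B_l$ times. It then loses to $v_g$ exactly $B_l$ times. On every edge of the path, the later player wins $w-\sum_lB_l$ times. The number of datasets with this table is
$$\binom{T}{w-\sum_lB_l}^{g}\ \prod_l\binom h{B_l}^2.$$
After division by $\binom Tw^g$, the first factor tends to $\gamma^{-2\sum_lB_l}$. Thus the $B_l$ become independent with law (8).

In the limit, each of the $2g$ entries on the path has error $r|\beta_h|$, and each of the other $4r$ entries has error $|\beta_h|$. Taking $g=1$ proves (b). Taking $r=\lfloor m/2\rfloor$ gives $2r(g+2)>m^2/2$, which proves (c). $\square$

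### B.4. Proof of Theorem 3

Let $f$ be the mass function of $Y$ in (2). Let $Y'$ be the column sums with one choice from row $i$ omitted, and let $f_i$ be its mass function. Then
$$f(x)=\sum_lP_{il}f_i(x-e_l),\qquad\mathbb E[X_{il}\mid Y=x]=p_iP_{il}\frac{f_i(x-e_l)}{f(x)}. \tag{9}$$
We may assume $c_mR_{jk}<1$ and $f_i(q-e_j)>0$, since otherwise the inequality is trivial. Define $\varepsilon>0$ by $e^{-\varepsilon}=1-c_mR_{jk}$, and let $K=[m]\setminus\{j,k\}$.

**I. A tilt that moves wins from $k$ to $j$.** Minimize $\phi(\theta)=\log\mathbb Ee^{\theta\cdot(Y-q)}$ subject to $\theta_j=\varepsilon$, $\theta_k=0$ and $\theta_K\in[0,\varepsilon]^K$. Under this tilt the choices stay independent, with probabilities $P^\theta_{al}\propto P_{al}e^{\theta_l}$ in row $a$.

Let $l\in K$. If $\theta_l=0$, then $P^\theta_{al}\le P_{al}$ for all $a$, so $\partial_l\phi\le0$, while optimality gives $\partial_l\phi\ge0$. The case $\theta_l=\varepsilon$ is symmetric, and at interior values the derivative vanishes. Hence $\mathbb E_\theta Y_K=q_K$.

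For $t\in[0,1]$, we have $P^{t\theta}_{al}\ge e^{-t\varepsilon}P_{al}$. By (4),
$$\operatorname{Var}_{t\theta}(\theta\cdot Y)=\min_v\sum_{a,l}p_aP^{t\theta}_{al}(\theta_l-v_a)^2\ge\frac{e^{-t\varepsilon}\varepsilon^2}{R_{jk}}.$$
The integral of the left side over $t\in[0,1]$ is $\theta\cdot(\mathbb E_\theta Y-q)=\varepsilon(\mathbb E_\theta Y_j-q_j)$. Therefore $\mathbb E_\theta Y_j\ge q_j+c_m$.

**II. Conditioning.** Put $\Delta=\mathbb E_\theta[Y'\mid Y'_K=q_K]-\mathbb E_\theta Y'$ and $\omega=\sum_{l\in K}P^\theta_{il}$. For $l\in K$ we have $\Delta_l=P^\theta_{il}$, so $\Delta_j+\Delta_k=-\omega$. Theorem 2 gives $|\Delta_j|+|\Delta_k|\le\omega+2\kappa(m-2)$. It follows that $\Delta_j\ge-\omega-\kappa(m-2)$, and hence
$$\mathbb E_\theta[Y'_j\mid Y'_K=q_K]\ge q_j+c_m-P^\theta_{ij}-\omega-\kappa(m-2)\ge q_j.$$
By (F1), this conditional law is that of a Bernoulli sum. By (F3), $\Pr_\theta(Y'=q-e_k)\ge\Pr_\theta(Y'=q-e_j)$. Undoing the tilt gives $f_i(q-e_k)\ge e^{-\varepsilon}f_i(q-e_j)$, and (9) proves the inequality.

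**III. Sharpness.** Use the example of B.3 with $g=1$, taking $i=\{v_0,v_1\}$, $j=v_1$ and $k=v_0$. As $T\to\infty$,
$$\frac{M_{ik}/\hat A_{ik}}{M_{ij}/\hat A_{ij}}=1-\big((m-2)\beta_h+o(1)\big)\Big(\frac1{\hat A_{ij}}+\frac1{\hat A_{ik}}\Big).$$
Since $R_{jk}\le1/\hat A_{ij}+1/\hat A_{ik}$, any valid coefficient is at least $(m-2)\beta_h$, and hence at least $\kappa(m-2)$. $\square$

### B.5. Proof of Theorem 4

We first show that if the logarithm of the mass function of a Bernoulli sum has small slope on a long interval, then its curvature at the end of that interval is much smaller.

**Lemma 5.** *Let $g$ be proportional to the mass function of an integer translate of a Bernoulli sum. Let $L\ge10$ be an integer and $0<\eta\le1/10$. Suppose $g>0$ on $\{0,\ldots,L\}$ and $|\log(g(t+1)/g(t))|\le\eta$ for $0\le t<L$. Then*
$$g(0)^2\le e^{8\eta/L}g(-1)g(1).$$

*Proof.* Let $\mu(\theta)$ and $V(\theta)=\mu'(\theta)$ be the mean and variance after tilting by $\theta$. The inequality $|V'|\le V$ holds for each Bernoulli summand, and so for the sum.

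At $\theta=\eta$ there is a mode at least $L$, and at $\theta=-\eta$ there is a mode at most $0$. By (F3), $\mu(\eta)>L-1$ and $\mu(-\eta)<1$. Thus $V\ge(L-2)/(2\eta)$ somewhere in $[-\eta,\eta]$, and throughout $[-2\eta,\eta]$,
$$V\ge e^{-3\eta}\frac{L-2}{2\eta}\ge\frac L{4\eta}.$$
In particular, $\mu(-2\eta)<1-L/4<-1$. This interval therefore contains points $\theta_\pm$ with $\mu(\theta_\pm)=\pm1$, and $\theta_+-\theta_-\le8\eta/L$. By (F3), $g(1)e^{\theta_+}\ge g(0)$ and $g(-1)e^{-\theta_-}\ge g(0)$. Multiply these inequalities. $\square$

**Outline of Proof.** **I.** We deform $P$ to a matrix with identical rows, for which the desired bound is explicit. **II.** Whenever the bound holds on a box of marginals, Lemma 5 makes the ratios in (9) nearly of rank one. **III.** Mixing then improves the bound strictly, so it cannot fail during the deformation.

**I. The deformation.** Take $C=4\cdot10^5$, and set
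$$L=640\tau,\qquad\eta=16\tau L/q_{\min},\qquad\delta=16\eta/L.$$
The hypothesis gives $\eta\le1/(32\tau)$ and $q_{\min}\ge4L$.

For $\sigma\in[0,1)$, replace $P$ by the positive matrix $\sigma P+(1-\sigma)\mathbf 1q^T/N$, keeping the notation $P,Q,f,f_i$ for the deformed objects. The identity $\sum_ip_iP_{ij}=q_j$ is preserved, and $Q$ becomes $\sigma^2Q+(1-\sigma^2)\mathbf 1q^T/N$. Its $\tau$th power still contracts oscillations by a factor of at least two. Since $\|u-Q^\tau u\|_\infty\le\tau\|u-Qu\|_\infty$, we obtain
$$\operatorname{osc}(u)\le4\tau\|u-Qu\|_\infty. \tag{10}$$

Let $\Omega$ be the set of integer vectors $x$ with total $N$ and $\|x-q\|_\infty\le L$. Define
$$E(\sigma)=\max_{x\in\Omega}\ \max_{i,a,b}\ \log\frac{f_i(x-e_a)}{f_i(x-e_b)}.$$
This function is continuous on $[0,1)$. At $\sigma=0$ the law is multinomial, and the ratio equals $(x_a/q_a)/(x_b/q_b)$. Thus $E(0)\le3L/q_{\min}<\eta$. We will prove that
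$$E(\sigma)\le\eta\quad\Longrightarrow\quad E(\sigma)\le3\eta/4. \tag{11}$$

**II. Approximate rank one.** Assume $E(\sigma)\le\eta$ and fix $x\in\Omega$. Choose $k$ with $x_k\le q_k$, and put $y=x+e_k$ and $\Delta=y-q$. Then $\|\Delta\|_\infty\le L$ and $\sum_a\Delta_a=1$. For a fixed row $i$, define
$$H_{ab}=f_i(y-e_a-e_b),\qquad h_a=\sqrt{H_{aa}},\qquad\gamma_{ab}=\frac{H_{ab}}{h_ah_b}.$$
Up to the factor $\prod_ay_a!$, the bilinear form $u^THv$ is a permanent. Its rows are $u$, $v$ and the probability vectors of the other $N-1$ choices, with column $a$ repeated $y_a$ times. By (F4), $\gamma_{ab}\ge1$. We claim that $\gamma_{ab}\le e^\delta$.

First let $a\ne b$ with $\Delta_a\ge0\ge\Delta_b$, and put
$$g(t)=f_i\big(y-e_a-e_b-t(e_a-e_b)\big).$$
By (F1), $g$ is proportional to the mass function of a translated Bernoulli sum. For $0\le t<L$, the point $x'=y-e_a-t(e_a-e_b)$ lies in $\Omega$, and $g(t+1)/g(t)=f_i(x'-e_a)/f_i(x'-e_b)$. Lemma 5 gives $\gamma_{ab}\le e^{4\eta/L}$.

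In the remaining case, $a\ne b$ and $\Delta_a,\Delta_b$ have the same strict sign. Since $\Delta$ has total one, some $\Delta_c$ has the opposite sign. Apply (F4) to $u=e_c/h_c$ and $v=e_a/h_a+e_b/h_b$:
$$2+2\gamma_{ab}\le(\gamma_{ac}+\gamma_{bc})^2\le4e^{8\eta/L}.$$
Hence $\gamma_{ab}\le2e^{8\eta/L}-1\le e^\delta$, which proves the claim.

Now $f_i(x-e_j)=h_kh_j\gamma_{kj}$, while (9) gives $f(y-e_j)=h_j\sum_aP_{ia}h_a\gamma_{aj}$. Put $r_{ij}=f_i(x-e_j)/f(x)$ and $u_j=\log f(y-e_j)$, noting that $u$ does not depend on $i$. Dividing the two expressions shows that, for some numbers $\alpha_i$,
$$|\log r_{ij}-\alpha_i-u_j|\le\delta\qquad\text{for all }i,j. \tag{12}$$

**III. Improvement by mixing.** By (9),
$$\sum_jP_{ij}r_{ij}=1,\qquad\sum_i\frac{p_iP_{ij}}{q_j}r_{ij}=\frac{x_j}{q_j}. \tag{13}$$
The first identity and $E(\sigma)\le\eta$ imply $|\log r_{ij}|\le\eta$. Together with (12), this yields
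$$|r_{ij}-1-\alpha_i-u_j|\le\delta+\eta^2.$$
Averaging with the first set of weights in (13) gives $|\alpha_i+(Pu)_i|\le\delta+\eta^2$. Averaging with the second set then gives
$$\|u-Qu\|_\infty\le2\delta+2\eta^2+L/q_{\min}.$$
By (10) and (12),
$$\log\frac{r_{ia}}{r_{ib}}\le\operatorname{osc}(u)+2\delta\le10\tau\delta+8\tau\eta^2+\frac{4\tau L}{q_{\min}}.$$
Each of the three terms is at most $\eta/4$, which proves (11).

By continuity, $E(\sigma)\le\eta$ for all $\sigma<1$. In particular, $|\log(f_i(q-e_j)/f(q))|\le\eta$. Let $\sigma\to1$, where $f(q)>0$ by Assumption 1. Then (9) gives $|\log(M_{ij}/\hat A_{ij})|\le\eta\le C\tau^2/q_{\min}$. $\square$
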